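# Federated Minimax Optimization with Few Dual Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated deep AUC maximization is a nonconvex-strongly-concave minimax problem with many primal variables and one dual variable. Existing guarantees ignore the dual dimension $d_2$. They give $\epsilon^{-3}/N$ samples per client and $\epsilon^{-2}$ rounds, each multiplied by a power of the condition number $\kappa$. Even on one machine, the optimal dimension-free sample complexity is $\kappa^{3/2}\epsilon^{-3}$. For the general federated problem, with no bound on heterogeneity, we obtain $\tilde O(\min\{d_2,\sqrt\kappa\}\epsilon^{-2})$ rounds and a leading sample term $\tilde O(\kappa^{3/2}N^{-1}\epsilon^{-3})$. When the dual best responses are bounded, the same algorithm lowers the exponent to $3/2-1/(2d_2)$. We also prove a lower bound with exponent $3/2-O(1/d_2)$ for algorithms that are zero-respecting in the primal variable, so the optimal exponent is $3/2-\Theta(1/d_2)$. For an affinely coupled scalar dual variable, as in AUC maximization, a second algorithm removes $\kappa$ from both leading terms.

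## 1 Introduction

The area under the ROC curve (AUC) is a standard training criterion for imbalanced data. Its square-loss surrogate has a minimax form that decomposes over examples, which lets several institutions optimize it without pooling their data. The two main costs are stochastic gradients and communication rounds.

The paper *On the Convergence of Federated Deep AUC Maximization* (Anonymous) proposes FMGDA for general federated nonconvex-strongly-concave problems. Its main theorem gives $\tilde O(N^{-1}\epsilon^{-3})$ samples per client and $\tilde O(\epsilon^{-2})$ rounds under bounded heterogeneity. These powers of $\epsilon$ are already needed for minimization, so the remaining question is the dependence on $\kappa$.

The best federated bounds we know are $\kappa^3N^{-1}\epsilon^{-3}$ samples (X. Wu et al., 2023) and, for a different method, $\kappa\epsilon^{-2}$ rounds (Shen et al., 2024). On one machine, $\kappa^{3/2}\epsilon^{-3}$ samples are sufficient (H. Zhang et al., 2026) and necessary (S. Zhang et al., 2026). The hard instances, however, have a dimension that grows as $\epsilon\to0$, and S. Zhang et al. ask what happens in low dimension. We study this question for the dual variable.

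**Contributions.**

- For the general problem, we obtain a round complexity that is polylogarithmic in $\kappa$ for every fixed $d_2$. If the best responses are bounded, the same algorithm beats the exponent $3/2$ for every fixed $d_2$ (Theorem 1).
- We show that the gain in the exponent is at most $O(1/d_2)$. In particular, $\log\kappa$ dual variables already force the dimension-free sample complexity (Theorem 2).
- For a class containing the AUC objective, both leading terms are independent of $\kappa$ and match those of minimization (Theorem 3).

## 2 Related Works

**Table 1.** Leading terms, without logarithms. $D$ is the diameter of the best responses, defined in Section 5.1. FESS-GDA does not need mean-square smoothness. VR-SPDE uses Moreau-envelope stationarity.

| Algorithm | Reference | Samples per client | Rounds |
|---|---|---|---|
| FMGDA | Anonymous | $\mathrm{poly}(\kappa)N^{-1}\epsilon^{-3}$ | $\mathrm{poly}(\kappa)\epsilon^{-2}$ |
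| FedSGDA-M | X. Wu et al. (2023) | $\kappa^3N^{-1}\epsilon^{-3}$ | $\kappa^2\epsilon^{-2}$ |
| FESS-GDA | Shen et al. (2024) | $\kappa^2N^{-1}\epsilon^{-4}$ | $\kappa\epsilon^{-2}$ |
| VR-SPDE ($N=1$) | H. Zhang et al. (2026) | $\kappa^{3/2}\epsilon^{-3}$ | – |
| Algorithm 1 | Theorem 1 | $\kappa^{3/2}N^{-1}\epsilon^{-3}$ | $\min\{d_2,\sqrt\kappa\}\epsilon^{-2}$ |
| Algorithm 1, bounded $D$ | Theorem 1 | $\kappa^{3/2-1/(2d_2)}N^{-1}\epsilon^{-3}$ | $\min\{d_2,\sqrt\kappa\}\epsilon^{-2}$ |
| Lower bound, bounded $D$ | Theorem 2 | $\kappa^{3/2-72/d_2}N^{-1}\epsilon^{-3}$ | – |
| Algorithm 2, affine scalar dual | Theorem 3 | $N^{-1}\epsilon^{-3}$ | $\epsilon^{-2}$ |

### 2.1 Stochastic AUC Maximization

The minimax formulation is due to Ying et al. (2016). Guo et al. (2020) and Yuan et al. (2021) treat federated deep models under a Polyak–Łojasiewicz (PL) condition on the primal function. Like FMGDA, our methods do not need that condition.

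### 2.2 Minimax

Cutting planes on a small block are a known device. Fiez et al. (2021) use them inside a proximal method, and Fomin and Gasnikov (2026) study the convex-concave case. We use them with the accuracy certificates of Nemirovski et al. (2010). Coarse proximal steps followed by one accurate solve appear in W. Wu et al. (2026). Our final solve, like theirs, uses recursive regularization (Allen-Zhu, 2018).

Our estimator descends from SPIDER (Fang et al., 2018), nested reference points (D. Zhou et al., 2018) and path-length accounting (Q. Zhou, 2026). It stores reference points by location rather than by time, so returning to a region is cheap.

Our lower bound uses the Bernoulli masking of Arjevani et al. (2023) and the quadratic lifting of S. Zhang et al. (2026). The new part is a way to reuse a few dual coordinates along an arbitrarily long chain. Algorithm 2 takes prox-linear steps, as in J. Zhang and Xiao (2022), but does not sample the inner function along its trajectory.

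### 2.3 Federated Learning

FedSGDA-M and FESS-GDA also cover PL dual problems, which we do not. For nonconvex minimization with unrestricted heterogeneity, distributed zero-respecting algorithms need $\Omega(L\Delta\epsilon^{-2})$ rounds (Patel et al., 2022).

## 3 Preliminaries

**Notations.** Norms are Euclidean, $B(z,r)$ is a closed ball, and $c,C$ denote positive universal constants. The notation $\tilde O$ hides polylogarithmic factors in $\kappa$, $L\Delta/\epsilon^2$, $\sigma/\epsilon$, $LD_0/\epsilon$ and $1/\beta$, where $\beta$ is the failure probability.

With $z=(\theta,w)$ and $N$ clients, the problem is

$$\min_{\theta\in\mathbb R^{d_1}}\max_{w\in\mathbb R^{d_2}}F(z),\qquad F=\frac1N\sum_{i=1}^NF_i,\qquad F_i(z)=\mathbb E f_i(z;\xi_i).\tag{1}$$

Let $w^*(\theta)$ be the maximizer and $\Phi(\theta)=F(\theta,w^*(\theta))$. We seek $\hat\theta$ with $\|\nabla\Phi(\hat\theta)\|\le\epsilon$.

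In AUC maximization, $\theta=(\mathbf m,a,b)$, the score is $h=h(\mathbf m;\mathbf x)$, $p$ is the known positive-class probability, and

$$\begin{aligned}f={}&(1-p)(h-a)^2\mathbb I_{[y=1]}+p(h-b)^2\mathbb I_{[y=-1]}\\&+2(1+w)h\big(p\mathbb I_{[y=-1]}-(1-p)\mathbb I_{[y=1]}\big)-p(1-p)w^2.\end{aligned}\tag{2}$$

A round is one exchange between the server and all clients. Our messages contain $\tilde O(1)$ vectors. Samples are independent, and each may be evaluated at two points chosen before it is drawn. Sample complexity counts gradient evaluations per client. Server computation is not counted.

## 4 Algorithm

**The anchored estimator.** Fix an accuracy $\delta$. With $L,\sigma$ as in Section 5.1, set

$$J=\max\{0,\lceil\log_2(2\sigma/\delta)\rceil\},\qquad r_j=2^{-j}\sigma/L.$$

The server keeps sets $\mathcal A_0,\dots,\mathcal A_J$ of anchors, initially empty, and a gradient estimate for each anchor. Given a query $z$, it goes through $j=0,\dots,J$ and adds $z$ to $\mathcal A_j$ if no member of $\mathcal A_j$ is within $r_j$ of $z$.

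- A new anchor at level $0$ receives a fresh estimate of $\nabla F(z)$.
- A new anchor at level $j\ge1$ picks $z'\in\mathcal A_{j-1}$ within $r_{j-1}$. It receives the estimate stored at $z'$ plus a fresh estimate of $\nabla F(z)-\nabla F(z')$.

The answer is the estimate at an anchor of $\mathcal A_J$ within $r_J$ of $z$. All requests for a query are determined before sampling, so a query takes at most one round. Lemma 1 gives the batch sizes.

**Proximal subproblems.** Let $(\theta(v),w(v))$ be the saddle point of

$$G_v(\theta,w)=F(\theta,w)+L\|\theta-v\|^2.$$

The routine $\mathrm{Prox}(v,X,\bar w,R)$ approximates it, given a ball $X\ni\theta(v)$ and a bound $\|\bar w-w(v)\|\le R$. The routine $\mathrm{Refine}$ takes the same arguments and is more accurate. Both are defined in Appendix A.2.

**Algorithm 1.** Set $r=\epsilon/(10L)$, $T=\lfloor\Delta/(Lr^2)\rfloor$ and $\delta=Lr/(65\sqrt\kappa)$.

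1. Set $v_0=\theta_0$ and $(\bar\theta_0,\bar w_0)=\mathrm{Prox}\big(v_0,B(\theta_0,\sqrt{\Delta/L}),w_0,D_0+\kappa\sqrt{\Delta/L}\big)$.
2. For $t=0,\dots,T$:
   - If $\|v_t-\bar\theta_t\|\le2r$, return $\mathrm{Refine}(v_t,B(\bar\theta_t,3r),\bar w_t,\sqrt\kappa r)$.
   - Set $v_{t+1}=v_t-r(v_t-\bar\theta_t)/\|v_t-\bar\theta_t\|$.
   - Set $(\bar\theta_{t+1},\bar w_{t+1})=\mathrm{Prox}(v_{t+1},B(\bar\theta_t,3r),\bar w_t,2\sqrt\kappa r)$.
3. If nothing was returned, return $\theta_0$.

All calls to Prox in step 2 share one estimator of accuracy $\delta$. Step 1 has its own estimator of that accuracy, and Refine has a more accurate one.

The dual solution can move $\sqrt\kappa$ times faster than the primal one. In a bounded low-dimensional set it must then revisit earlier regions, where the estimator already has anchors.

## 5 Convergence Analysis

### 5.1 Assumptions

**Assumption 1.** The stochastic gradients are unbiased, and $\mathbb E\|\nabla f_i(z;\xi)-\nabla F_i(z)\|^2\le\sigma^2$ with $\sigma>0$.

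**Assumption 2.** $\mathbb E\|\nabla f_i(z;\xi)-\nabla f_i(z';\xi)\|^2\le L^2\|z-z'\|^2$.

**Assumption 3.** $F(\theta,\cdot)$ is $\mu$-strongly concave. We write $\kappa=L/\mu$.

**Assumption 4.** $\Phi(\theta_0)-\inf\Phi\le\Delta$ and $\|w_0-w^*(\theta_0)\|\le D_0$.

The FMGDA paper prints its smoothness assumption with first moments, but the proof of its Lemma 7 uses the mean-square form above. We drop its heterogeneity bound, and we require concavity only of the average. Under these assumptions $w^*$ is $\kappa$-Lipschitz and $\nabla\Phi(\theta)=\nabla_\theta F(\theta,w^*(\theta))$ is $2\kappa L$-Lipschitz (Lin et al., 2020).

Define
$$D=\operatorname{diam}\{w^*(\theta):\Phi(\theta)\le\Phi(\theta_0)\}\in[0,\infty].$$
Algorithm 1 does not need to know $D$.

### 5.2 Convergence Analysis of Our Algorithm

**Theorem 1.** Let Assumptions 1–4 hold, let $\epsilon^2\le L\Delta$, and put $\omega=\min\{d_2,\sqrt\kappa\}$. With probability at least $1-\beta$, Algorithm 1 returns $\hat\theta$ with $\|\nabla\Phi(\hat\theta)\|\le\epsilon$, using $\tilde O(\omega L\Delta/\epsilon^2)$ rounds and

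$$\tilde O\left(\frac{L\Delta}{N\epsilon^3}\min\Big\{\kappa^{3/2}\sigma,\ \kappa^{\frac32-\frac1{2d_2}}(\sigma+LD)\Big\}+\frac{\omega\kappa^2(\sigma^2+L\Delta)}{N\epsilon^2}+\frac{\omega L\Delta}{\epsilon^2}\right)$$

gradient evaluations per client.

Call a randomized algorithm *$\theta$-zero-respecting* if a coordinate of $\theta$ can be nonzero in a query or in the output only after some returned gradient was nonzero in that coordinate. Its choices of $w$ are unrestricted. Algorithm 1 with $\theta_0=0$ is of this type.

**Theorem 2.** Let $d_2\ge2$, $\kappa\ge C$ and $\epsilon\le c\,\kappa^{-1/2-24/d_2}\min\{\sigma,L\Delta/\sigma\}$. Consider a $\theta$-zero-respecting algorithm that makes at most
$$c\,\kappa^{\frac32-\frac{72}{d_2}}\,\frac{L\Delta\sigma}{N\epsilon^3}$$
gradient evaluations per client. There is an instance satisfying Assumptions 1–4, with identical clients, dual dimension $d_2$, $(\theta_0,w_0)=0$ and $D,D_0\le\sigma/L$, on which $\|\nabla\Phi(\hat\theta)\|>\epsilon$ with probability at least $1/2$.

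The primal dimension of this instance grows as $\epsilon\to0$.

**Corollary 1.** Consider $\theta$-zero-respecting algorithms and small $\epsilon$, and ignore logarithms. On instances with $d_2\ge2$ and $D\le\sigma/L$, the optimal sample complexity is $\kappa^{3/2-\Theta(1/d_2)}L\Delta\sigma/(N\epsilon^3)$. If $d_2\ge\log\kappa$, it is $\kappa^{3/2}L\Delta\sigma/(N\epsilon^3)$, with or without the bound on $D$.

**Remark 1 (Communication).** Minimization is a special case of (1). Hence, when $d_2$ is at most polylogarithmic in $\kappa$, our round bound matches the lower bound of Patel et al. (2022) up to logarithms.

**Remark 2 (Expectation).** The output always lies within $O(\Delta/\epsilon)$ of $\theta_0$, and $\|\nabla\Phi(\theta_0)\|^2\le4\kappa L\Delta$. Thus $\|\nabla\Phi(\hat\theta)\|=O(\kappa L\Delta/\epsilon)$ on every run. Taking $\beta=c\epsilon^4/(\kappa L\Delta)^2$ gives $\mathbb E\|\nabla\Phi(\hat\theta)\|^2\le2\epsilon^2$, the criterion used for the output of FMGDA.

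### 5.3 Deep AUC Maximization

The objective (2) is generally not smooth uniformly over $w\in\mathbb R$, because it contains the product $wh$. It belongs to the following class, for which we can say more.

**Assumption 5.** The dual variable ranges over $[-W,W]$, and
$$F(\theta,w)=g(\theta)+w\,b(\theta)-\psi(w),$$
where $\psi$ is known, differentiable and $\mu$-strongly convex. Assumptions 1 and 2 are required only for $|w|\le W$.

To see that this covers AUC, suppose $h\in[0,1]$ has a uniformly bounded, uniformly Lipschitz gradient. Then $\psi(w)=p(1-p)w^2$, and $w^*=\mathbb E[h\mid y=-1]-\mathbb E[h\mid y=1]$ lies in $[-1,1]$, so we may take $W=1$. Continue the first two squares in (2) linearly where their arguments exceed $2$ in absolute value. The sample gradients are then bounded and Lipschitz. An $\epsilon$-stationary point with $\epsilon<2p(1-p)$ has both auxiliary variables in $(-1,2)$, where this modification changes nothing.

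Let $H(s)=\max_{|w|\le W}\{ws-\psi(w)\}$, so that $\Phi=g+H\circ b$. Estimating $b(\theta)$ accurately at every step is expensive. Algorithm 2 instead keeps a surrogate $s_t$, whose error can only fall during a move and is raised only when no good move exists. An upward crossing of zero must therefore occur near a stationary point, and bisection finds one afterwards.

**Algorithm 2.** Set $r=\epsilon/(18L)$, $\gamma=Lr^2/W$ and $\tau=\mu r$. Let $s_0$ be a $\tau$-accurate estimate of $b(\theta_0)$, and let $A_0=0$. For $t=0,\dots,\lfloor\Delta/(Lr^2)\rfloor$:

1. Obtain estimates $p_\pm$ of $\nabla_\theta F(\theta_t,\pm W)$ from an anchored estimator of accuracy $Lr/2$. Set $u_t=(p_++p_-)/2$, and let $v_t$ be the projection of $(p_+-p_-)/(2W)$ onto $B(0,L)$. Define
$$Q_t(s)=H(s)-\min_{\|d\|\le r}\{\langle u_t,d\rangle+H(s+\langle v_t,d\rangle)\}.$$
2. If $Q_t(s_t)>8Lr^2$, set $a_t=0$. Otherwise *mark* $t$, and let $a_t$ be the largest $a\in[0,2\gamma t-A_t]$ with $Q_t\le8Lr^2$ on $[s_t,s_t+a]$. If $t$ is marked and $a_t=2\gamma t-A_t$, leave the loop.
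3. Let $d_t$ attain the minimum in $Q_t(s_t+a_t)$. Set
$$\theta_{t+1}=\theta_t+d_t,\quad s_{t+1}=s_t+a_t+\langle v_t,d_t\rangle-\gamma,\quad A_{t+1}=A_t+a_t.$$

The output is chosen by the two bisections in Appendix B.3.

**Theorem 3.** Let Assumptions 1, 2, 4 and 5 hold, and let $\epsilon^2\le L\Delta$. With probability at least $1-\beta$, Algorithm 2 returns $\hat\theta$ with $\|\nabla\Phi(\hat\theta)\|\le\epsilon$, using $O(L\Delta/\epsilon^2+\log\kappa)$ rounds and
$$\tilde O\left(\frac{L\Delta\sigma}{N\epsilon^3}+\frac{\kappa^2\sigma^2}{N\epsilon^2}+\frac{L\Delta}{\epsilon^2}\right)$$
gradient evaluations per client.

**Remark 3 (Complexity).** The case $b=0$ is minimization, which requires $\Omega(L\Delta\sigma/\epsilon^3)$ evaluations in total (Arjevani et al., 2023). The leading sample term is therefore optimal up to logarithms.

## 6 Conclusion

A small dual dimension removes the polynomial dependence on $\kappa$ from the number of rounds. With bounded best responses, it lowers the sample exponent by $\Theta(1/d_2)$. We have not determined the constant in this gain, nor whether a gain persists when $D=\infty$. Unlike FMGDA, our methods use large batches, and we have not tested them experimentally.

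## A Appendix

### A.1 Basic Lemmas

**Lemma 1.** For at most $M$ adaptive queries, the anchored estimator can be implemented so that all answers are $\delta$-accurate with probability at least $1-\beta$. Let $P(s)$ be the largest number of queries with pairwise distances above $s$. Each client makes
$$\tilde O\Big(M+\frac{L^2}{N\delta^2}\sup_{0<s\le\sigma/L}s^2P(s)\Big)$$
evaluations. In particular, the cost is $\tilde O(M+M\sigma^2/(N\delta^2))$.

*Proof.* Let $a=\delta/(2(J+1))$. A sampled gradient at level $0$, or a same-sample difference at level $j\ge1$, has variance at most $4L^2r_j^2$. Average $\lceil144L^2r_j^2/(Na^2)\rceil$ of them on each client, and then average over clients. The result has variance at most $a^2/36$, so it is within $a/3$ of its mean with probability at least $3/4$.

We boost this by the usual median rule (Hsu and Sabato, 2016). Form $K=\lceil8\ln(M(J+1)/\beta)\rceil$ independent copies, and select the copy that is the center of the smallest ball containing more than half of them. By Hoeffding's inequality, more than half are within $a/3$ of the mean, except with probability $e^{-K/8}$. The selected ball then has radius at most $2a/3$ and contains one of these copies. So the selected copy has error at most $a$.

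This holds conditionally on the past, and a union bound covers all of the at most $M(J+1)$ fresh estimates. Each answer then has error at most $(J+1)a+Lr_J\le\delta$. Finally $|\mathcal A_j|\le P(r_j)\le M$, and summing the batch sizes gives the cost. ∎

**Lemma 2.** Let $E(v)=\min_\theta\{\Phi(\theta)+L\|\theta-v\|^2\}$. The map $\theta(v)$ is $2$-Lipschitz, $w(v)$ is $\sqrt\kappa$-Lipschitz, and $\nabla E(v)=2L(v-\theta(v))$ is $2L$-Lipschitz.

*Proof.* The function $\Phi$ is $L$-weakly convex, so the gradient formula is the standard one for its Moreau envelope. The function $G_v$ is $L$-strongly convex in $\theta$ and $\mu$-strongly concave in $w$. For two centers, write $\dot v,\dot\theta,\dot w$ for the differences. Strong monotonicity and the optimality conditions give $L\|\dot\theta\|^2+\mu\|\dot w\|^2\le2L\langle\dot v,\dot\theta\rangle$. Equivalently,
$$L\|\dot\theta-\dot v\|^2+\mu\|\dot w\|^2\le L\|\dot v\|^2,$$
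which gives all three bounds. ∎

### A.2 Important Conclusions

**Lemma 3.** Let $\varphi$ be $\nu$-strongly concave and $\ell$-smooth on $\mathbb R^d$, with maximizer $w^\star\in Y=B(\bar w,R)$. Suppose its gradients are available with arbitrary errors of norm at most $e$.

(a) With $O(\min\{d,\sqrt{\ell/\nu}\}\log(2+\ell R/e))$ queries, all in $B(\bar w,3R)$, one can find $w$ with $\varphi(w^\star)-\varphi(w)\le(21e)^2/(2\nu)$.

(b) With $n=\lceil\log_2(\ell/\nu)\rceil$ further applications of (a), one can find $w$ with $\|\nabla\varphi(w)\|\le42(n+1)e$.

*Proof.* (a) If $e>\ell R$, return $\bar w$. Otherwise use the cheaper of the following two methods.

*Cutting planes.* Start with $Y_1=Y$. Query the centroid $w_k$ of $Y_k$, obtain $g_k$, and set $Y_{k+1}=\{w\in Y_k:\langle g_k,w-w_k\rangle\ge0\}$. We have $\|g_k\|\le3\ell R$. Strong concavity and Young's inequality give
$$\varphi(w^\star)-\varphi(w_k)\le\langle g_k,w^\star-w_k\rangle+e^2/(2\nu).\tag{3}$$
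If $g_k=0$, return $w_k$. Otherwise the cut leaves at most a fraction $1-\exp(-1)$ of the volume (Grünbaum, 1960).

Let $\alpha=\min\{1,e^2/(6\nu\ell R^2)\}$, and make $\lfloor3d\ln(1/\alpha)\rfloor+1$ cuts. Suppose some $w\in Y$ had $\langle g_k,w-w_k\rangle>e^2/\nu$ for all $k$. Then $w+\alpha(Y-w)$ would survive every cut, contradicting the volume bound. By the minimax theorem, there are therefore convex weights $\lambda_k$ with
$$\max_{w\in Y}\sum_k\lambda_k\langle g_k,w-w_k\rangle\le e^2/\nu.$$
They can be computed from the cuts. By (3) and concavity, $\sum_k\lambda_kw_k$ has gap at most $3e^2/(2\nu)$.

*Acceleration.* Run projected accelerated gradient ascent on $Y$, with step $1/\ell$ and momentum $(k-1)/(k+2)$. Its queries lie in $B(\bar w,3R)$. By Proposition 2 of Schmidt et al. (2011), $k$ steps from distance $\rho$ give
$$\mathrm{gap}\le\frac{2\ell}{(k+1)^2}\Big(\rho+\frac{k(k+1)e}{\ell}\Big)^2.$$
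For $k=\lceil4\sqrt{\ell/\nu}\rceil$, this yields $\sqrt{2\,\mathrm{gap}/\nu}\le\rho/2+10e/\nu$. The left side bounds the new distance to $w^\star$. After $O(\log(2+\nu R/e))$ restarts it is at most $21e/\nu$.

(b) Let $u_0$ be the output of (a), and put $u_0^\star=w^\star$ and $\nu_j=2^j\nu$. Obtain $u_j$ by applying (a) to $\varphi-\frac{\nu_j}2\|\cdot-u_{j-1}\|^2$, with center $u_{j-1}$ and radius $42je/\nu_j$. Let $u_j^\star$ be the exact maximizer and $p_j=\nabla\varphi(u_j^\star)$.

We show by induction that $\|p_j\|\le42je$ and $\|u_j-u_j^\star\|\le21e/\nu_j$. Both hold for $j=0$. For $j\ge1$ we have $p_j=\nu_j(u_j^\star-u_{j-1})$. With $h=\nu_j(u_{j-1}-u_{j-1}^\star)$, concavity gives $\langle p_j-p_{j-1},p_j+h\rangle\le0$. So $p_j$ lies in the ball with diameter $[p_{j-1},-h]$, and
$$\|p_j\|\le\|p_{j-1}\|+\|h\|\le42je.$$
The chosen radius is thus valid, and (a) gives the second claim. Since $\nu_n\ge\ell$, we get $\|\nabla\varphi(u_n)\|\le42ne+21e$. ∎

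**Lemma 4.** For a ball $X\ni\theta(v)$, let $\varphi(w)=\min_{\theta\in X}G_v(\theta,w)$, with minimizer $\theta_X(w)$. Then $\varphi$ is $\mu$-strongly concave and $2L$-smooth, and
$$\varphi(w(v))-\varphi(w)\ge\frac L2\|\theta_X(w)-\theta(v)\|^2+\frac\mu2\|w-w(v)\|^2.\tag{4}$$
Using $O(\log(2+L\operatorname{diam}X/\delta))$ queries in $X\times\{w\}$, each $\delta$-accurate, one can find $\tilde\theta(w)\in X$ within $2\delta/L$ of $\theta_X(w)$, and estimate $\nabla\varphi(w)$ within $3\delta$.

*Proof.* Strong concavity is preserved by minimization. Strong convexity in $\theta$ makes $\theta_X$ $1$-Lipschitz, and $\nabla\varphi(w)=\nabla_wF(\theta_X(w),w)$ by Danskin's theorem. This gives smoothness. For (4), pass from $G_v(\theta(v),w(v))$ to $G_v(\theta(v),w)$ by strong concavity, and then to $G_v(\theta_X(w),w)$ by strong convexity.

Projected gradient descent on $X$ with step $1/(3L)$ contracts distances by $2/3$ and adds an error of at most $\delta/(3L)$ per step. This gives $\tilde\theta(w)$. One more query gives the dual gradient. ∎

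**The subroutines.** Prox applies Lemma 3(a) to $\varphi$ with $e=3\delta$, and returns $(\tilde\theta(w),w)$. By (4) and the choice of $\delta$,
$$\|\tilde\theta(w)-\theta(v)\|\le65\sqrt\kappa\,\delta/L=r,\qquad\|w-w(v)\|\le63\delta/\mu\le\sqrt\kappa r.\tag{5}$$

Refine uses accuracy $\delta_f=\mu r/(126(\lceil\log_2 2\kappa\rceil+1))$. It finds $w$ with $\|\nabla\varphi(w)\|\le\mu r$ by Lemma 3(b), and returns $\tilde\theta(w)$. Each routine makes $\tilde O(\omega)$ queries.

## B Proof of Theorems

### B.1 Proof of Theorem 1

Give each of the three estimators failure probability $\beta/3$, and work on the event that all their answers are accurate.

**The subproblems are correctly localized.** Since $E(v_0)\le\Phi(\theta_0)$, we have $L\|\theta(v_0)-\theta_0\|^2\le\Delta$. As $w(v)=w^*(\theta(v))$, the arguments in step 1 are valid. By Lemma 2 and (5), so are those of every later call.

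**The loop stops.** If $\|v_t-\bar\theta_t\|>2r$, then
$$E(v_{t+1})\le E(v_t)-2Lr(\|v_t-\bar\theta_t\|-r)+Lr^2\le E(v_t)-Lr^2.$$
Since $E\ge\inf\Phi$, this happens at most $T$ times. The total number of queries, and hence of rounds, is $M=\tilde O(\omega T)$.

**The output is stationary.** Let $w$ be the dual point found by Refine, and let $\theta'=\theta_X(w)$. The gap at $w$ is at most $\mu r^2/2$, so (4) gives $\|\theta'-\theta(v_t)\|\le r$. Thus $\theta'$ is interior to $X$ and $\|\theta'-v_t\|\le4r$. It follows that
$$\|\nabla_\theta F(\theta',w)\|=2L\|\theta'-v_t\|\le8Lr,\qquad\|w-w^*(\theta')\|\le\|\nabla\varphi(w)\|/\mu\le r.$$
Hence $\|\nabla\Phi(\theta')\|\le9Lr$. Replacing $\theta'$ by $\tilde\theta(w)$ adds at most $4\kappa\delta_f\le Lr$, for a total of $\epsilon$.

**Samples.** By Lemma 1, step 1 and Refine cost $\tilde O(\omega+\omega\kappa^2\sigma^2/(N\epsilon^2))$. For the shared estimator we bound $P(s)$.

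If $s<36\sqrt\kappa r$, use $P(s)\le M$. These scales contribute $\tilde O(\kappa^2M/N)$.

Now let $s\ge36\sqrt\kappa r$. Every query is within $9\sqrt\kappa r$ of some $z_t=(\theta(v_t),w(v_t))$. So $P(s)$ is at most the largest number of points $z_t$ with pairwise distances above $s/2$. We count these in two ways.

- The path $(z_t)$ has length at most $3\sqrt\kappa rT$, so there are at most $1+6\sqrt\kappa rT/s$ of them.
- Cut time into at most $1+8rT/s$ windows, in each of which the points $\theta(v_t)$ have diameter at most $s/4$. Within a window, the dual parts of our points are more than $s/4$ apart. They lie in a set of diameter $D$, because $\Phi(\theta(v_t))\le E(v_t)\le\Phi(\theta_0)$. By volume, each window has at most $(1+8D/s)^{d_2}$ of them.

Therefore
$$P(s)\le(1+8rT/s)\min\{\sqrt\kappa,(1+8D/s)^{d_2}\}.$$
Use $\min\{a,b^d\}\le a^{1-1/d}b$, together with $Ls\le\sigma$ and $rT\le10\Delta/\epsilon$. This gives
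$$L^2s^2P(s)\le\sqrt\kappa\sigma^2+\frac{80L\Delta}{\epsilon}\min\Big\{\sqrt\kappa\sigma,\ \kappa^{\frac12-\frac1{2d_2}}(\sigma+8LD)\Big\}.$$
Since $\delta^{-2}=O(\kappa/\epsilon^2)$, Lemma 1 completes the proof. ∎

### B.2 Proof of Theorem 2

Notation in this subsection is local. Each link of a primal chain is locked by a random key. Half of the dual variable selects an address, and the gradient in the other half points to the key stored there. Addresses are reused, but their contents change slowly with the primal variable. This lets the oracle hide them behind very rare events.

**Step 1: construction.** Put $d=\lfloor d_2/2\rfloor$, $q=\lceil\kappa\rceil$ and $\rho=\kappa^{-2/d}/4$. If $d_2$ is odd, give the extra coordinate a decoupled quadratic of curvature $-\mu$. By volume, the unit ball of $\mathbb R^d$ contains a set $\mathcal C$ of at least $\kappa^2\ge2q$ points at mutual distance at least $4\rho$.

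Let $n$ be a multiple of $q$, and split $\{1,\dots,n\}$ into consecutive blocks $I_m$ of size $q$. Choose addresses $a_k\in\mathcal C$ with $a_j=a_k$ exactly when $j\equiv k\pmod{2q}$. Draw keys $e_k\in\mathcal C$ independently and uniformly.

Fix the following smooth functions, whose first two derivatives have universal bounds:

- $s:\mathbb R\to[0,1]$ is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
- $\phi(t)=t$ on $[-1,1]$, and $\phi=0$ outside $[-2,2]$.
- $U$ is nonincreasing, with $U'(0)=0$, $U'=-1$ on $(-\infty,-1]\cup[1,2]$, and $U=0$ on $[3,\infty)$.
- $\chi:\mathbb R^d\to[0,1]$ is $1$ for $\|y\|\le1$ and $0$ for $\|y\|\ge2$.
- $\Gamma:\mathbb R^d\to\mathbb R^d$ is radial, $1$-Lipschitz, bounded by $C$, and the identity on $B(0,8)$.

For $x\in\mathbb R^n$ let $\tau_m=q^{-1}\sum_{k\in I_m}s(x_k)$. Use the conventions $s(x_0)=\tau_0=1$ and $s(x_{n+1})=\tau_{n/q+1}=0$. Define $\mathcal N(v)_k=2v_k^2/(1+\|v\|^2)$.

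Let $\pi(x)$ be $\mathcal N$ applied to $(s(x_{k-1})-s(x_k))_{k\le n}$. Let $\Pi(x)$ be obtained by applying $\mathcal N$ to $(\tau_{m-1}-\tau_{m+1})_m$, separately over odd and even $m$. Directional derivatives satisfy
$$\sum_k|\partial_h^j\pi_k|\le C\|h\|^j,\qquad\sum_m|\partial_h^j\Pi_m|\le C(\|h\|/\sqrt q)^j\qquad(j=0,1,2).\tag{6}$$
Indeed, for $j=1,2$ the arguments of $\mathcal N$ satisfy these bounds in the Euclidean norm. The map $v/\sqrt{1+\|v\|^2}$ and its first two derivatives are universally bounded. Squaring its coordinates and applying Cauchy–Schwarz gives (6).

For $y=(y_1,y_2)\in\mathbb R^{2d}$ and $\eta=c\rho^2$, define
$$\begin{aligned}
\mathsf K&=-\sum_m\Pi_m(x)\sum_{k\in I_m}\chi\Big(\frac{y_1-a_k}\rho\Big)\langle e_k,\Gamma(y_2)\rangle,\\
\mathsf L&=-\sum_k\pi_k(x)\phi(x_k)\chi\Big(\frac{y_2-e_k}\rho\Big),\\
V&=\sum_k\big[C_0U(x_k)-s(x_{k+1})\phi(x_k)-\pi_k(x)\langle a_k,\Gamma(y_1)\rangle\big]+\eta\mathsf K+\eta^2\mathsf L.
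\end{aligned}$$

At most one address is active at any point, and it occurs only in blocks of one parity. Together with (6), this gives the following bounds when the constant in $\eta$ is small:

- $V$ is $C$-smooth, and the first two derivatives of $\eta^2\mathsf L$ are bounded by $C$.
- The first two derivatives of $\eta\mathsf K$ with respect to $(x/\sqrt q,y)$ are bounded by $C$.
- $\eta\|\nabla_{y_1}\mathsf K\|\le\rho/2$, $\eta\|\nabla_{y_2}\mathsf L\|\le\rho/2$ and $\eta\le\rho/4$.
- $\|\nabla_{y_i}V\|\le3\eta_i$, where $\eta_1=1$ and $\eta_2=\eta$.

Choose the universal constant $C_0$ so that $|\partial_{x_k}V-C_0U'(x_k)|\le C_0-1$.

**Step 2: lifting.** Add a primal variable $u=(u_1,u_2)\in\mathbb R^{2d}$, with $\Gamma$ acting on each half. For $\Lambda\ge C$ and $1/\alpha_i=1/\eta_i+1/\Lambda$, let
$$\bar F(x,u;y)=V(x,y)+\sum_{i=1}^2\frac{\alpha_i}2\|u_i\|^2-\frac\Lambda2\Big[\mathcal H(y-2\Gamma(u))+\frac12\|y\|^2-\|\Gamma(u)\|^2\Big].$$
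Here $\mathcal H$ is the Huber function, equal to $\frac12\|\cdot\|^2$ on a ball of large universal radius. The function $\bar F$ is $C\Lambda$-smooth and $\Lambda/4$-strongly concave in $y$.

Where $\mathcal H$ is quadratic, the bracket equals $\|y-\Gamma(u)\|^2$. The contraction equation
$$y=\Gamma(u)+\nabla_yV(x,y)/\Lambda\tag{7}$$
has a solution inside that region. This solution is therefore the maximizer, and its norm is at most $C$.

Let $\bar\Phi=\max_y\bar F$. Then $\bar\Phi(0)\le Cn$ and $\bar\Phi(x,u)\ge V(x,\Gamma(u))\ge-Cn$.

**Step 3: if $x_n=0$, then $\|\nabla\bar\Phi(x,u)\|>\eta^2/2$.** Suppose not, and let $y$ solve (7), so that $\nabla_x\bar\Phi=\nabla_xV(x,y)$.

By the choice of $C_0$, each $x_j$ is either *off*, meaning $|x_j|<1$, or *on*, meaning $x_j>2$. In particular, every $s'(x_j)$ vanishes. If $x_j$ were off and $x_{j+1}$ on, we would have $\partial_{x_j}V\le-1$. So the on coordinates are exactly $1,\dots,k-1$ for some $k\le n$.

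Let $k\in I_m$. Then $\pi_k=1$ and the other $\pi_j$ vanish. Also $\Pi_m=1$, and the other $\Pi_{m'}$ of the same parity vanish.

Next,
$$\nabla_{u_i}\bar\Phi=\alpha_iu_i+\nabla\Gamma(u_i)^\top\nabla_{y_i}V.$$
Since $1/\alpha_i\le2/\eta_i$, this forces $\|u_i\|\le7$, where $\Gamma$ is the identity. Substituting in (7) gives
$$\|y_i+\nabla_{y_i}V/\eta_i\|\le\eta,\qquad\text{and hence}\qquad\|y_i\|\le4.$$

For $i=1$ we have $\nabla_{y_1}V=-a_k+\eta\nabla_{y_1}\mathsf K$, so $\|y_1-a_k\|<\rho$. Consequently $\nabla_{y_2}V/\eta=-e_k+\eta\nabla_{y_2}\mathsf L$, so $\|y_2-e_k\|<\rho$. But then
$$\partial_{x_k}V=C_0U'(x_k)-\eta^2\le-\eta^2,$$
a contradiction.

**Step 4: scaling and the oracle.** For small universal $c_1,c_2$, set
$$\lambda=\frac{c_2\sigma}{L\sqrt\kappa},\qquad\ell=\frac{2\epsilon}{\eta^2\lambda},\qquad\Lambda=\frac{c_1L}\ell,\qquad\kappa'=\frac{c_1\kappa}4,$$
$$F(\theta,w)=\ell\lambda^2\bar F\Big(\frac\theta\lambda;\frac w{\lambda\sqrt{\kappa'}}\Big).$$
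Since $\eta^2\ge c\kappa^{-24/d_2}$, the hypotheses ensure that $\kappa'\ge1$, $\ell\le cL$ and $\Delta/(\ell\lambda^2)\ge Cq$. Choose $n=\Theta(\Delta/(\ell\lambda^2))$ so that the initial gap is at most $\Delta$.

Then $F$ is $L/2$-smooth and $\mu$-strongly concave, and all best responses have norm at most $\sigma/(2L)$. By Step 3, $x_n=0$ implies $\|\nabla\Phi\|>\epsilon$.

The sample function multiplies $\mathsf K$ by $\xi_1/p_1$ and $\mathsf L$ by $\xi_2/p_2$. Here the $\xi_i$ are independent Bernoulli variables with means
$$p_1=\frac{C\ell^2}{\kappa^2L^2},\qquad p_2=\kappa^2p_1\le1.$$
After scaling, the $\mathsf K$ term has gradient $O(\ell\lambda/\sqrt\kappa)$ and Hessian $O(\ell/\kappa)$. The $\mathsf L$ term has gradient $O(\ell\lambda)$ and Hessian $O(\ell)$. Masking a term adds at most its squared gradient bound over $p_i$ to the variance. It adds at most its squared Hessian bound over $p_i$ to the squared smoothness constant. So Assumptions 1 and 2 hold when the constant in $p_1$ is large.

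**Step 5: counting keys.** Give all clients this oracle, and order their calls sequentially. Let $k$ be the first chain coordinate not yet discovered, and suppose a query has $x_j=0$ for all $j\ge k$. The definitions give three facts:

- All partial derivatives in $x_j$ with $j>k$ vanish. The one in $x_k$ is nonzero only if $\xi_2=1$ and $\|y_2-e_k\|<2\rho$.
- Among the keys $e_j$ with $j\ge k$, the gradient of $\mathsf L$ depends only on $\chi((y_2-e_k)/\rho)$.
- The gradient of $\mathsf K$ involves at most one key $e_j$ with $j\ge k$, whose index is determined by the query. Indeed, if $k\in I_m$, then $\Pi_{m'}$ vanishes near $x$ for $m'\ge m+2$, and the addresses in $I_m\cup I_{m+1}$ are distinct.

By the first fact and induction, coordinates are discovered in order, and every query has the assumed form.

Let a referee announce $\xi_1,\xi_2$ and, for each queried point, the following information. If $\xi_1=1$, it announces the key from the third fact. If $\xi_2=1$, it answers a *test*: does $e_k$ equal the point of $\mathcal C$ at distance less than $2\rho$ from $y_2$? There is at most one such point. The referee also announces a key as soon as it has failed at least $|\mathcal C|/2$ tests.

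Call a key *exposed* once it has been announced or has passed a test. Discovering $x_k$ exposes $e_k$, so the announcements determine all oracle responses. Conditionally on them, an unexposed key is uniform on at least $|\mathcal C|/2$ points. Each test on it therefore passes with probability at most $2/|\mathcal C|$.

With a total budget of $Z$ evaluations, the expected number of tests is at most $Zp_2$. The expected number of exposed keys is thus at most
$$Zp_1+4Zp_2/|\mathcal C|\le5Zp_1.$$
If $Z\le n/(10p_1)$, Markov's inequality shows that the output has $x_n=0$ with probability at least $1/2$. The same then holds for some fixed choice of keys. Finally,
$$\frac n{p_1}\ge c\,\frac{\kappa^2L^2\Delta\lambda}{(\ell\lambda)^3}\ge c\,\eta^6\kappa^{3/2}\frac{L\Delta\sigma}{\epsilon^3}\ge c\,\kappa^{\frac32-\frac{72}{d_2}}\frac{L\Delta\sigma}{\epsilon^3}.$$
Dividing by $N$ proves the theorem. Corollary 1 follows from Theorems 1 and 2. ∎

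### B.3 Proof of Theorem 3

We estimate $b(\theta)=\nabla_wF(\theta,0)+\psi'(0)$ with a second estimator, of accuracy $\tau$. Give each estimator failure probability $\beta/2$, and assume all answers are accurate.

Assumption 2 implies that $\nabla g$ is $L$-Lipschitz, $\nabla b$ is $L/W$-Lipschitz, and $\|\nabla b\|\le L$. The errors of $u_t$ and $v_t$ are at most $Lr/2$ and $Lr/(2W)$. Hence, for $\|d\|\le r$,
$$|g(\theta_t+d)-g(\theta_t)-\langle u_t,d\rangle|\le Lr^2,\qquad|b(\theta_t+d)-b(\theta_t)-\langle v_t,d\rangle|\le\gamma.\tag{8}$$
Also $|H'|\le W$ and $H'$ is $1/\mu$-Lipschitz. So for $|h|\le Lr$,
$$s\mapsto H(s+h)-H(s)\quad\text{and}\quad Q_t\quad\text{are }(Lr/\mu)\text{-Lipschitz}.\tag{9}$$

**The loop stops.** Let $e_t=s_t-b(\theta_t)$. By (8),
$$-2\gamma\le e_{t+1}-(e_t+a_t)\le0.\tag{10}$$
Since $0\le A_t\le2\gamma t$, this gives $|e_t-e_0|\le2\gamma t$. The potential $\Psi_t=g(\theta_t)+H(s_t-e_0)$ therefore satisfies
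$$\Psi_0=\Phi(\theta_0),\qquad\Psi_t\ge\inf\Phi-2Lr^2t.$$

At every move, $Q_t(s_t+a_t)\ge8Lr^2$ by continuity. In bounding $\Psi_{t+1}-\Psi_t$, we lose at most $Lr^2$ to each of (8), the drift $\gamma$, and the shift by $e_0$ through (9). Thus
$$\Psi_{t+1}-\Psi_t\le-5Lr^2+Wa_t.$$
Summing gives $\Psi_t\le\Phi(\theta_0)-3Lr^2t$. There are consequently at most $\Delta/(Lr^2)$ moves, and the loop exits in step 2.

**Bisection.** Suppose $E_0\le\tau$ and $E_n\ge-\tau$, and each $E_k$ can be estimated within $\tau$. Replace the upper endpoint by the midpoint when the midpoint's estimate is nonnegative, and the lower endpoint otherwise. After $\lceil\log_2n\rceil$ estimates, we have $k$ with $E_{k-1}\le\tau$ and $E_k\ge-\tau$.

**Choosing a time.** Let $t_1<\dots<t_n$ be the marked times. Put $E_0=e_0$ and $E_k=e_{t_k}+a_{t_k}$. By (10) and the exit rule, $E_n\ge e_0\ge-\tau$. Bisection gives an index $k$, and we set $t=t_k$.

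By (10), $e_t\le E_{k-1}\le\tau$, while $e_t+a_t\ge-\tau$. So some $s\in[s_t,s_t+a_t]$ is within $\tau$ of $b(\theta_t)$, and $Q_t(s)\le8Lr^2$. Take a $\tau$-accurate estimate $\hat s$ of $b(\theta_t)$. By (9), $Q_t(\hat s)\le10Lr^2$.

**Choosing the output.** Let $d$ attain the minimum in $Q_t(\hat s)$. Set $\bar s=\hat s+\langle v_t,d\rangle$ and $\bar w=H'(\bar s)$. Convexity of $H$ and optimality of $d$ give
$$Q_t(\hat s)\ge-\langle u_t+\bar wv_t,d\rangle=r\|u_t+\bar wv_t\|.$$
Hence $\|\nabla_\theta F(\theta_t,\bar w)\|\le11Lr$.

If $W\|v_t\|\le3Lr$, output $\theta_t$. In this case
$$\|\nabla\Phi(\theta_t)\|\le11Lr+2W\|\nabla b(\theta_t)\|\le18Lr=\epsilon.$$

Otherwise let $q=\lceil\kappa\rceil$, and for $-q\le j\le q$ define
$$\theta^{(j)}=\theta_t+d+\frac{jr}q\frac{v_t}{\|v_t\|},\qquad E'_j=b(\theta^{(j)})-\bar s.$$
Within distance $2r$ of $\theta_t$, the linearization error of $b$ is at most $3Lr^2/W<r\|v_t\|$. So $E'_{-q}\le\tau$ and $E'_q\ge-\tau$. Adjacent values differ by at most $Lr/q\le\tau$, so a second bisection finds $j$ with $|E'_j|\le2\tau$.

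Output $\theta^{(j)}$. Then $|w^*(\theta^{(j)})-\bar w|\le2r$, and
$$\|\nabla\Phi(\theta^{(j)})\|\le11Lr+2Lr+2Lr\le\epsilon.$$

**Cost.** The loop has $T=O(L\Delta/\epsilon^2)$ iterations. Its queries lie on two paths of length at most $rT$, so $P(s)\le2(1+rT/s)$. By Lemma 1 they cost
$$\tilde O\Big(T+\frac{\sigma^2}{N\epsilon^2}+\frac{L\Delta\sigma}{N\epsilon^3}\Big)$$
evaluations per client. There are $O(\log T+\log\kappa)$ estimates of $b$. Each takes at most one round and $\tilde O(1+\kappa^2\sigma^2/(N\epsilon^2))$ evaluations per client. ∎
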